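# Feature-Sharing Modular Neuronal Networks: The Weakest Cue That Permits Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the extremely dilute modular autoassociator of Fulvi Mari (2004), each local feature takes part in several stored patterns, so that a cue becomes more ambiguous as it spreads. It is asked here how weak the cue can be if *any* retrieval dynamics is allowed. The network is taken in its infinite-size (tree) limit, with Markovian activation statistics realized at exact frequencies. The number $P$ of patterns then grows, while the mean number of patterns per feature stays fixed. The foreground is assumed to percolate and the uninformed state to be linearly stable, as is the case for the original parameters.

A sharp threshold is proved. If the cue reaches a fraction $\varrho$ of the modules and has fidelity $q$, retrieval is governed by $\varrho\,q^{1+\gamma}P^{\gamma}(\log P)^2$, where $\gamma\in(0,1)$ is fixed by the distribution of feature multiplicities. The critical value is given explicitly by Bessel functions. Below it, every dynamics has vanishing retrieval quality. Above it, some dynamics retrieves a fraction of the pattern at least equal to that of its 2-core, with vanishing spurious activity. The original oscillatory process, by contrast, needs a cue whose size does not vanish with $P$.

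**Keywords:** Modular network; feature sharing; cued retrieval; basin of attraction; belief propagation.

## 1 Introduction

Fulvi Mari (2004) modelled the association cortex as a sparse random graph of Hebbian autoassociators, or *modules*. A memory *pattern* recruits some of the modules, its *foreground*, and selects one local *feature* in each. Because features are shared among patterns, a correctly active module usually pushes its neighbours toward wrong features. The remedy proposed there is an oscillatory process that alternately spreads activity and removes whatever has fewer than two supporting neighbours. It was simulated with cues of a few percent of the pattern, and its final quality was compared with a dynamics-independent bound due to *activity isles*.

That bound limits how much of a pattern can be recovered. The present paper looks for the corresponding limit on how much of it must be supplied.

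The mechanism is as follows. A cued module carries a likelihood ratio of order $P$ in favour of its correct feature. Along a chain of foreground modules this evidence is divided, at each step, by the number $N$ of patterns that share the local feature. Meanwhile the number of chains is multiplied by the mean foreground connectivity $c$. The two effects balance for the power $\gamma$ of the evidence such that $c\,E[N^{-\gamma}]=1$. Where two chains meet, their evidences multiply. Retrieval takes off if such meetings regenerate evidence faster than feature sharing dissipates it, and the point at which they do is computed below.

Work on related modular and Potts memories has concentrated on storage capacity and on particular dynamics (Kropff and Treves, 2005; Dubreuil and Brunel, 2016; Fulvi Mari, 2021). The closest results on weak cues concern inference on trees and block models. For a fixed alphabet, weak information is not amplified below the Kesten–Stigum bound (Janson and Mossel, 2004; El Alaoui and Montanari, 2019). Kanade, Mossel and Schramm (2014) showed that any fixed fraction of revealed labels can nevertheless suffice once the number of classes is large enough. They did not locate the critical fraction, and they left open the case of very unreliable labels. Their test of agreement between two branches is used at the end of Section 3.5.

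Here the threshold of the feature-sharing network is found, with its exponent, logarithmic factor and constant, for reliable and unreliable cues alike. The limiting equation is a forced, stationary form of one that Derrida and Retaux (2014) obtained heuristically for a scalar model of depinning. The Bessel solution of the unforced equation also goes back to them. Most of the work below consists in deriving the equation from exact Bayesian inference through quenched Hebbian associations.

In Section 2 the model is defined. In Section 3 the threshold is stated and proved, with two groups of estimates deferred to Appendices A and B. Section 4 discusses consequences and limitations.

## 2 Methods

The symbols $s',\tau,t_1,\nu,\varrho,P,D$ follow Fulvi Mari (2004). All others are local to this paper.

### 2.1 Architecture and pattern statistics

The number of modules is sent to infinity first. The network seen from a typical module, the *root*, is then a Galton–Watson tree with Poisson($s'$) offspring, and the model is defined on this tree.

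Fix rationals $0<\tau\le t_1<1$ and $\nu>0$. Let $P\to\infty$ through values for which $\tau P$, $t_1\tau P$ and $D=\tau P/\nu$ are integers.

The root is recruited by a uniformly random set of $\tau P$ patterns. Each child is recruited, independently, by $t_1\tau P$ patterns chosen uniformly among those that recruit its parent, and by $(1-t_1)\tau P$ chosen uniformly among the others. The original table of activation probabilities is thus realized as exact frequencies. The *state* of a pattern in a module is an independent uniform feature from $\{1,\dots,D\}$ if the module is recruited, and $0$ (quiescence) otherwise. Put

$$c=s't_1,\qquad \lambda=\frac{t_1-\tau}{1-\tau},\qquad L=\log P .$$

Let $n(a)$ be the number of patterns with state $a$ in a module. Let $T_i(a,b)$ be the number with state $a$ in the module and state $b$ in its child $i$. Hebbian weights depend on the patterns only through these *counts*.

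### 2.2 Cue, dynamics and retrieval quality

Pattern 1 is to be retrieved, and its state in a module is denoted by $X$. Each module is *selected* independently with probability $\varrho$. A selected module is started in state $X$ with probability $q$. Otherwise it is started in the state of a uniformly random stored pattern, drawn afresh for each module. Unselected modules start quiescent. For $q=1$ this is the original cue. For $\varrho=1$ it is a fully active initial state that has a small overlap with the pattern.

A *dynamics* is any rule, possibly random, by which modules update arbitrary internal states from their own cue, their own counts and the signals of their neighbours. It runs for a finite time, which may depend on $P$ in any way. The output of the root is therefore an arbitrary randomized function of the *data* (tree, counts and cue) within a finite depth.

Write $\mathbb P_*,\mathbb E_*$ for probability and expectation conditional on $X\ne0$. The *retrieval quality* is $\mathbb P_*(\text{output}=X)$, and $Q^*$ is its supremum over all dynamics.

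### 2.3 The message and its recursion

Let $\pi(a)=n(a)/P$ and $\langle h\rangle=\sum_a\pi(a)h(a)$, considering only states with $n(a)>0$. The *message* of a module is

$$f(a)=\mathbb P(X=a\mid\text{data of its subtree, to a given depth})/\pi(a).$$

It satisfies

$$f\ge0,\qquad\langle f\rangle=1,\qquad\mathbb E[f(a)\mid n]=1. \tag{1}$$

In particular $f\le P$ and $f(0)\le1/(1-\tau)$. The *evidence* is $W=f(X)$.

Given the states of all patterns in a module, its cue and the data of its $k$ branches are independent. By exchangeability of the patterns, their laws depend on those states only through $(n,X)$. Given $T_i$, the pair $(X,X_i)$ has law $T_i/P$. Bayes' rule therefore gives

$$\hat f=\frac1Z\prod_{i=0}^kg_i,\qquad Z=\Big\langle\prod_{i=0}^kg_i\Big\rangle,\qquad g_i(a)=\sum_b\frac{T_i(a,b)}{n(a)}f_i(b)\quad(i\ge1). \tag{2}$$

The cue is counted as branch $0$. If it presents feature $b$, then $g_0(a)=1-q+q\,1_{a=b}/\pi(b)$. If it presents none, then $g_0=1+O(\varrho q)$.

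Let $\mathbb P_0,\mathbb E_0$ refer to the *reference law*, under which the branches keep their marginal laws but are independent given $n$. Then $\mathbb E_0[g_i(a)\mid n]=1$. Relative to this law, the true law of the branches has density $Z$. Given $X=a$, it has density $\prod_i g_i(a)$.

Call *admissible* any law $\mu$ of $(n,f)$ that has the correct marginal for $n$ and satisfies (1). For such a law, $X$ is drawn from $\pi f$. Eq. (2) defines a map $\mathcal T$ of the compact convex set of admissible laws into itself, with

$$\mathbb E_{\mathcal T\mu}\Psi=\mathbb E_0\Big[Z\,\Psi\Big(n,\prod_i g_i/Z\Big)\Big].$$

This map is weakly continuous. Write $\mu\preceq\mu'$ if $\mathbb E_\mu\Psi\le\mathbb E_{\mu'}\Psi$ for every continuous $\Psi$ that is convex in $f$. For such $\Psi$ the integrand above is convex in each $f_i$, so $\mathcal T$ preserves $\preceq$.

The least law is $\mu_0$, under which $f\equiv1$. By martingale convergence, $\mathcal T^j\mu_0$ tends to the law $\mu_\infty=\mathcal T\mu_\infty$ of the message computed from the whole tree, and

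$$Q^*=\tau^{-1}\,\mathbb E_{\mu_\infty}\max_{a\ne0}\pi(a)f(a). \tag{3}$$

Three direct consequences of Section 2.1 will be used. Here and below, $C$ denotes constants independent of $P$.

- **(a)** The triple $(n_i,f_i,X_i)$ depends on $(n,X)$ only through $1_{X\ne0}$. Its conditional law has density at most $C$ with respect to its unconditional law. Under $\mathbb P_*$, the number of foreground children is Poisson($c$).
- **(b)** Given this triple and the states of all patterns in the parent, any pattern other than 1 has state $b$ in child $i$ with probability at most $C\pi_i(b)$. Any two such patterns have states $b,b'$ with probability at most $C\pi_i(b)\pi_i(b')$.
- **(c)** For convex $\psi\ge0$ and $i\ge1$, Jensen's inequality gives $\mathbb E_0[\psi(g_i(a))\mid n]\le C\,\mathbb E\langle\psi(f)\rangle$.

## 3 Results

### 3.1 The oscillatory process

The oscillatory process is designed to have two properties. A high-robustness step activates only neighbours of active modules. After the following low-robustness step, a module is active only if it had at least two active neighbours.

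**Proposition 1.** *Let $S=s'+s'^2+s'^3$ and $\varrho\le1/(2S^2)$. Any process that alternates steps of these two kinds has retrieval quality at most $2(1+s')\varrho/\tau$, at all times and for every $P$.*

*Proof.* Call a set of modules closed if it contains every path of at most four edges between two of its members. A closed set that contains the activity before a cycle also contains it afterwards. Activity therefore stays within distance one of the closure of the selected modules.

If the root is not in the closure, the closure is the union of those computed in the subtrees of its children. By induction, if the closure comes within distance $j$ of the root, then some module at depth at most $j$ belongs to the closure computed in its own subtree.

Let $x_j$ be the probability that the root is in the closure when the tree is cut at depth $j$. An unselected root needs two such modules, in different branches, within depth three. Hence $x_{j+1}\le\varrho+\frac12(Sx_j)^2$, so $x_j\le2\varrho$ for all $j$. The root is thus ever active with probability at most $2(1+s')\varrho$. ∎

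### 3.2 The critical cue

Assume from now on that

$$c>1,\qquad c\,\frac{1-e^{-\nu}}{\nu}<1,\qquad s'\lambda^2<1. \tag{4}$$

The first condition says that the foreground percolates. The other two say that small biases in feature and in activation, respectively, are not amplified.

Let $N=1+\mathrm{Poisson}(\nu)$. Since $E[1/N]=(1-e^{-\nu})/\nu$, there is a unique $\gamma\in(0,1)$ with

$$c\,E[N^{-\gamma}]=1. \tag{5}$$

Put $m_1=c\,E[N^{-\gamma}\log N]$ and $m_2=c^2E[N^{-2\gamma}]$. Let $j_0\simeq2.405$ and $j_1\simeq3.832$ be the first positive zeros of the Bessel functions $J_0$ and $J_1$. For $\frac12<\sigma\le1$ define

$$\theta(z)=\frac{zJ_1(z)}{J_0((1-\sigma)z)},\qquad\Theta(\sigma)=\max_{0\le z\le j_1}\theta(z).$$

In particular $\Theta(1)=j_0J_1(j_0)\simeq1.248$. Finally, let $\zeta>0$ solve $\zeta=1-e^{-c\zeta}$.

**Theorem.** *In the model of Section 2, assume (4). Let $\varrho,q\in(0,1]$ depend on $P$ in such a way that*

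$$\varrho\,q^{1+\gamma}P^\gamma L^2\to r\in(0,\infty),\qquad \frac{\log(qP)}{L}\to\sigma ,$$

*which forces $\sigma\ge1/(1+\gamma)>\frac12$. Set*

$$r_c=\Theta(\sigma)\,\frac{c\,m_1^2}{m_2}=\Theta(\sigma)\,\frac{c\,\big(E[N^{-\gamma}\log N]\big)^2}{E[N^{-2\gamma}]}. \tag{6}$$

*(i) If $r<r_c$, then $Q^*=O\big((L/P)^{\gamma/(1+\gamma)}\big)$.*

*(ii) If $r>r_c$, some dynamics has retrieval quality at least $1-(1+c\zeta)e^{-c\zeta}-o(1)$, and makes the root output a wrong feature with probability $o(1)$.*

The bound in (ii) is the density of the 2-core of the foreground, that is, of the modules with two infinite foreground branches.

In the proofs, $N$ denotes the actual multiplicity $n(X)$, whose law under $\mathbb P_*$ is $1+\mathrm{Bin}(\tau P-1,1/D)$, and $\gamma$ solves (5) for that law. This changes $\gamma$ by $O(1/P)$ and affects none of the limits.

### 3.3 Stationary profile of the evidence

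Nothing is known about $\mu_\infty$ in advance. It is therefore compared with a law that is kept weak by erasing messages at random. Let $\chi(y)=y^{1+\gamma}-1-(1+\gamma)(y-1)\ge0$ and, for $\ell\ge0$,

$$G_\ell(\mu)=\mathbb E\big\langle\chi(f)\max(f,1)^{-\ell/L}\big\rangle .$$

Note that $e^{-\ell}G_0\le G_\ell\le G_0$.

**Lemma 1.** *For any $A>0$ and $\ell\ge0$ there are $\epsilon\in[0,1)$ and an admissible $\mu\preceq\mu_\infty$ with*

$$\mu=(1-\epsilon)\mathcal T\mu+\epsilon\mu_0,\qquad LG_\ell(\mu)\le A+1/L .$$

*If $\epsilon>0$, then also $LG_\ell(\mu)>A$.*

*Proof.* Let $\epsilon(\mu)=\min\{1,L(LG_\ell(\mu)-A)_+\}$. The continuous map $\mu\mapsto(1-\epsilon(\mu))\mathcal T\mu+\epsilon(\mu)\mu_0$ preserves the compact convex set $\{\mu\preceq\mu_\infty\}$. It has a fixed point by the Schauder–Tychonoff theorem. There $\epsilon\ne1$, because $G_\ell(\mu_0)=0$. ∎

Let $t_*=\max\{6,1/(1-\tau)\}$. The following is proved in the Appendices.

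**Proposition 2.** *Under the hypotheses of the Theorem, fix $A,\ell$ and take $\mu,\epsilon$ from Lemma 1. Every sequence $P\to\infty$ has a subsequence along which $L\epsilon\to\kappa\in[0,\infty)$ and*

$$L\,\mathbb E_*\big[W^\gamma;\ W>t_*,\ L^{-1}\log W\in dx\big]\Rightarrow u(x)\,dx,\qquad LG_\ell(\mu)\to\tau\int_0^1e^{-\ell x}u(x)\,dx, \tag{7}$$

*for a bounded $u\ge0$ on $[0,1]$. For every smooth $\varphi$ that vanishes near $0$,*

$$\int_0^1(\kappa\varphi+m_1\varphi')\,u=\frac{m_2}2\int_0^1\varphi\,(u*u)+\frac rc\,\varphi(\sigma). \tag{8}$$

Eq. (8) can be solved. Put

$$\beta=\frac{\kappa}{m_1},\qquad R=\frac{r\,m_2}{c\,m_1^2},\qquad R'=Re^{-\beta\sigma},\qquad u=\frac{m_1}{m_2}e^{\beta x}v .$$

Replacing $\varphi$ by $e^{-\beta x}\varphi$ shows that a version of $v$ satisfies

$$v(x)=R'\,1_{x<\sigma}+\frac12\int_x^1v*v,\qquad 0\le x\le1 . \tag{9}$$

Write $v(0)=z^2/2$ with $z>0$. Then $v(x)=z^2/2-\frac12\int_0^xv*v-R'1_{x\ge\sigma}$. This Volterra equation has at most one bounded solution, by Gronwall's lemma.

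The functions $v_z(x)=zJ_1(zx)/x$ and $J(x)=J_0(zx)$ have Laplace transforms $\sqrt{s^2+z^2}-s$ and $1/\sqrt{s^2+z^2}$. Hence $v_z'=-\frac12v_z*v_z$ and $J'=-v_z*J$. Since $2\sigma>1$, the self-convolution of a function supported in $[\sigma,\infty)$ vanishes on $[0,1]$. Therefore

$$v(x)=\frac{zJ_1(zx)}{x}-R'J_0\big(z(x-\sigma)\big)1_{x\ge\sigma}. \tag{10}$$

Necessarily $z<j_1$. Otherwise consider $x=j_1/z\le1$. If $x<\sigma$, then $v(x)=0$, against (9). If $x\ge\sigma$, then $z(x-\sigma)\le j_1/2<j_0$, so $v(x)<0$.

The condition $v(1)=0$ now reads

$$\theta(z)=Re^{-\beta\sigma},\qquad0<z<j_1,\quad\beta\ge0 . \tag{11}$$

Note that $r<r_c$ is the same as $R<\Theta(\sigma)$.

### 3.4 Below the threshold

Let $R<\Theta(\sigma)=\theta(z_*)$. By (11) there is $\eta>0$, independent of $A$ and $\ell$, such that every limit profile has $|z-z_*|\ge\eta$. Write $w=e^{\beta x}v$.

If $z\ge z_*+\eta$, then $w\ge v_z$ on $[0,\frac12]$.

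If $z\le z_*-\eta$, then $\theta(z)\ge z^2/C$, so $e^{\beta\sigma}\le C/z^2$ and $e^\beta\le(C/z^2)^2$. By (9), $v\le z^2/2$ everywhere and $v\le z^4/8$ on $[\sigma,1]$. Thus $w$ is uniformly bounded on $[0,1]$, and

$$w(x)\le\tfrac12C^{2x}(z_*-\eta)^{2-4x}\qquad(0\le x\le\tfrac12).$$

For a large enough fixed $\ell$, the quantity $\ell\int_0^1e^{-\ell x}w$ is therefore above $z_*^2/2$ for all profiles of the first kind, and below it for all those of the second. Apply Lemma 1 with this $\ell$ and with $A=\tau m_1z_*^2/(2\ell m_2)$. By (7), $LG_\ell(\mu)$ cannot tend to $A$ along any subsequence. Hence $\epsilon=0$ for all large $P$.

Then $\mu=\mathcal T\mu$, and iterating $\mu_0\preceq\mu$ gives $\mu_\infty\preceq\mu$. In particular $\mathbb E_{\mu_\infty}\langle f^{1+\gamma}\rangle\le1+C/L$. Moreover,

$$\pi(a)f(a)\le\pi(a)^{\gamma/(1+\gamma)}\langle f^{1+\gamma}\rangle^{1/(1+\gamma)},\qquad\mathbb E\max_{a\ne0}\pi(a)\le CL/P .$$

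Hölder's inequality and (3) prove part (i). ∎

### 3.5 Above the threshold

A *list* is a set $S$ of features of a module, determined by the data of its subtree. Its *size* is $|S|=\tau^{-1}\mathbb E\,\pi(S)$, and its *hit probability* is $\mathbb P_*(X\in S)$. Feature $a$ is *linked* to feature $b$ of child $i$ if $T_i(a,b)>0$.

The next lemma excludes intermediate levels of evidence.

**Lemma 2.** *There is $C_1$, depending only on $s',\tau,t_1,\nu$, such that for large $P$, under $\mu_\infty$,*

$$\mathbb P_*(W>P^{1/8})\le L^{-2}\quad\Longrightarrow\quad\mathbb E_*(W^\gamma-P^{\gamma/8})_+\le C_1/L .$$

*Proof.* Let $\xi=\log W$, $F(x)=\mathbb P_*(\xi>x)$ and $H(x)=\mathbb E_*(1-e^{x-\xi})_+$. Every list satisfies

$$\mathbb P_*(X\in S)-e^x|S|\le H(x),$$

with equality for the list of features with $f>e^x$.

Fix $x\ge L/8$ and a large constant $K$. Call two numbers a *good pair* if both exceed $P^{1/8}$ and their product exceeds $Ke^x$. Let $\Gamma(x)$ be the probability that two independent copies of $W$ under $\mathbb P_*$ form a good pair. Two lists are built at the root.

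The list $S_1$ contains $a$ if it is linked, in some child, to a feature with $f_i>n(a)e^x$. Counting links gives

$$e^x|S_1|\le c\,E(F-H)(x+\log N).$$

It contains $X$ on the event $E_1$ that some foreground child has $\xi_i>x+\log N$. This event has probability at least $c\,EF(x+\log N)-c^2F(x)^2/2$.

The list $S_2$ is used only when $x\le0.9L$. It contains $a$ if $n(a)=1$ and $a$ is linked, in two children, to features whose messages form a good pair. Separating $a=X$ from $a\ne X$, and using (a) and (b), gives

$$e^x|S_2|\le C\,(e^x/P+1/K)\,\Gamma(x).$$

It contains $X$ on the event $E_2$ that $N=1$ and that there are exactly two foreground children, whose evidences form a good pair. One has $\mathbb P_*(E_2)\ge\Gamma(x)/C$ and $\mathbb P_*(E_1\cap E_2)\le2F(x)F(L/8)$.

Take $S=S_1\cup S_2$ with $K$ large, and use the hypothesis $F(L/8)\le L^{-2}$. This yields

$$H(x)-c\,EH(x+\log N)\ge C^{-1}\Gamma(x)1_{x\le0.9L}-CL^{-2}F(x). \tag{12}$$

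By (5), the integral of the left side against $e^{\gamma x}$ over $[y,\infty)$ is

$$I(y)=c\,E\Big[N^{-\gamma}\int_y^{y+\log N}e^{\gamma x}H(x)\,dx\Big].$$

Since $F(x+1)/2\le H(x)\le F(x)$, it follows that $C^{-1}e^{\gamma y}F(y+2)\le I(y)\le Ce^{\gamma y}F(y)$.

Let $M$ and $M'$ be the integrals of $e^{\gamma x}F(x)$ over $[L/8,L]$ and $[L/8,L/4]$. Some $x_1\in[L/8,L/5]$ has $I(x_1)\le CM'/L$. Integrating (12) from $x_1$ to any $y\ge L/5$ gives

$$I(y)+C^{-1}\int_{L/5}^{\min(y,\,0.9L)}e^{\gamma x}\Gamma(x)\,dx\le\frac{CM'}L+\frac{CM}{L^2}.$$

Integrating the bound on $I(y)$ over $[L/4-2,L]$ gives $M-M'\le CM'+CM/L$, so $M\le CM'$. For $y=L$, the integral on the left is at least

$$C^{-1}\big(\mathbb E_*[e^{\gamma\min(\xi,L/4)};\ \xi>L/8]\big)^2\ge C^{-1}M'^2 .$$

Hence $M'\le C/L$. The expectation in the statement equals $\gamma M$. ∎

Now let $R>\Theta(\sigma)$, and apply Lemma 1 with $\ell=0$ and $A=4\tau C_1$. By (11), every limit has $\beta>0$. Thus $\epsilon>0$ for large $P$, and $\int_0^1u=4C_1$.

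On $[0,\frac14]$ one has $z^2/4\le v\le z^2/2$, so $\int_0^{1/8}u\le2\int_{1/8}^{1/4}u$. Consequently, under $\mu$,

$$L\,\mathbb E_*(W^\gamma-P^{\gamma/8})_+\to\int_{1/8}^1u\ge\tfrac43C_1 .$$

The expectation on the left equals $\tau^{-1}\mathbb E\langle(f^{1+\gamma}-P^{\gamma/8}f)_+\rangle$, which is convex in $f$. It is therefore at least as large under $\mu_\infty$. By Lemma 2, for all large $P$ the list $\{f>P^{1/8}\}$ has hit probability above $L^{-2}$. Its size is at most $P^{-1/8}$.

Suppose that every child holds a list with hit probability $h$ and size $\delta$. The parent can form two new lists.

- *Union:* the features linked to the list of some child. The hit probability is at least $1-e^{-ch}$, and the size is at most $C\delta$.
- *Coincidence:* the features linked to the lists of two children. The hit probability is at least $1-(1+ch)e^{-ch}$. By (a) and (b), the features other than $X$ contribute at most $C\delta^2$ to the size. The feature $X$ contributes at most $C/P$.

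After $O(\log L)$ unions, $h\ge\zeta/2$ and $\delta\le P^{-1/9}$. Four coincidences give $\delta=O(1/P)$, with $h$ bounded below. For any $\eta>0$, a bounded number of further unions gives $h\ge\zeta-\eta$.

After one last coincidence, the wrong features contribute $O(P^{-2})$ to the size. Each has $\pi(a)\ge1/P$, so their expected number is $O(1/P)$. Let the root output the element of this list if it is a singleton, and remain quiescent otherwise. For each $P$, this rule is approximated arbitrarily well in probability by rules of finite depth. Letting $\eta\to0$ slowly proves part (ii). ∎

## 4 Discussion

The simulations of Fulvi Mari (2004) used $s'=8$, $\tau=0.1$, $t_1=0.4$ and $\nu=10$. The three quantities in (4) are then $3.2$, about $0.32$, and $8/9$, so the Theorem applies, with $\gamma\simeq0.499$. The critical size of a clean cue ($q=1$) and the critical fidelity of a fully active initial state ($\varrho=1$) are asymptotically

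$$\varrho_c\simeq\frac{21\,P^{-0.499}}{(\log P)^{2}},\qquad q_c\simeq\frac{8.5\,P^{-0.333}}{(\log P)^{1.33}} .$$

Across either threshold, the optimal quality jumps from $0$ to at least $0.80$.

At fixed $\nu$, a larger repertoire of features and patterns thus allows a smaller cue, because agreement between distant modules is less likely to be accidental. The oscillatory process cannot profit from this, since it detects agreement only across four edges or fewer. Correlated activation enters the threshold only through $c=s't_1$, and within the range (4) it improves the exponent itself.

Several limitations should be kept in view:

- The results concern the tree limit, and so times short enough that cycles of the graph play no role.
- The realizability of correlated pattern statistics on a finite graph is a separate question (Fulvi Mari, 2000).
- The dynamics in part (ii) lets a module weigh many features at once, and no bound on its duration is proved. Whether modules restricted to one attractor at a time can approach the threshold is left open.
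- The optimal quality above the threshold is only bounded from below, and the Theorem says nothing when (4) fails.

## Appendix A: A priori bounds

Let $\mu$ be as in Proposition 2, so that $G_0\le C/L$. The symbols $f,W$ refer to $\mu$, and $\hat f,\hat W$ to $\mathcal T\mu$. By Lemma 1, a nonnegative functional that vanishes at $f\equiv1$ has no larger mean under $\mu$ than under $\mathcal T\mu$. This property is called *stationarity* below.

Constants $C_0$ depend only on $s',\tau,t_1,\nu$. Constants $C_k$ grow at most exponentially in the number $k$ of children, so they have finite mean. Since $(\varrho q)^{1+\gamma}\le\varrho q^{1+\gamma}$, one has $\varrho q=O(L^{-3})$. Put

$$\delta(f)=\langle|f-1|\rangle,\qquad d=\mathbb E\,\delta(f)+L^{-3},\qquad\Delta_i=g_i-1 .$$

Then $d\to0$, because $G_0\to0$.

### A.1 Weak evidence

For a function $h(n,f,b)$ of a child, let $K_ih$ be the result of applying the average in (2) to $h-\langle h\rangle$ in child $i$. Set

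$$\mathcal Ah=\sum_{i=1}^k\big(K_ih-\mathbb E_0[K_ih\mid n]\big),$$

and use the norms $\|\cdot\|_p^p=\mathbb E_0\langle|\cdot|^p\rangle$. Clearly $\|\mathcal Ah\|_1\le4s'\|h\|_1$ and $\|\mathcal Ah\|_2^2\le s'\|K_1h\|_2^2$.

Split $h=\bar h+h^\perp$, where $\bar h$ is constant on the features, and $h^\perp$ vanishes at $0$ and has $\langle h^\perp\rangle=0$. The function $K_1\bar h$ does not depend on the table $T_1$, and $\|K_1\bar h\|_2\le\lambda\|\bar h\|_2$.

Over the choice of the table, $K_1h^\perp(a)$ has mean zero. It is an average of $n(a)$ nonpositively correlated terms. For a feature $a$, its variance is thus at most $t_1\langle|h^\perp|^2\rangle/(\tau n(a))$. The mean number of features in use is $\tau P\,E[1/N]$, and the state $0$ contributes a relative $O(1/P)$. Hence

$$\|\mathcal Ah\|_2^2\le\max\{s'\lambda^2,\ c\,E[1/N]+O(1/P)\}\,\|h\|_2^2 .$$

By (4) and the Riesz–Thorin theorem, there are $p\in(1,2)$ and $\alpha<1$ such that $\|\mathcal Ah\|_p^p\le\alpha\|h\|_p^p$ for all large $P$.

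Fix $\Lambda\ge2t_*$, to be chosen in A.3. Let $\psi(y)=|y|^p$ for $|y|\le\Lambda$, continued along its tangents. Put $\mathcal E=\mathbb E\langle\psi(f-1)\rangle+L^{-3}$. By (c) and the form of $g_0$, for all $i\ge0$ and all $n,a$,

$$\mathbb E_0[|\Delta_i(a)|\mid n]\le Cd,\qquad\mathbb E_0[\psi(\Delta_i(a))\mid n]\le C\mathcal E. \tag{13}$$

Write $\prod g_i=1+\sum\Delta_i+\Upsilon$, so that $Z=1+\langle\Upsilon\rangle$. Since $\psi(y)$ is comparable to $\min(|y|,|y|^p)$,

$$\psi\Big(\prod_i y_i\Big)\le C\sum_i\psi(y_i)\prod_{j\ne i}|y_j| .$$

Every term of $\Upsilon$ has at least two factors. Given $n$ and $k$, independence and Jensen's inequality therefore give

$$\mathbb E_0\psi(\Upsilon(a))+\mathbb E_0\psi(Z-1)\le C_k\,d\,\mathcal E. \tag{14}$$

For $\eta\in(0,1)$, the following elementary inequalities hold:

$$Z\psi(y/Z)\le\frac{\psi(y)}{1-\eta}+C1_{Z<1-\eta},\qquad\psi(x+y)\le(1+\eta)\psi(x)+C\psi(y).$$

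Since $\hat f-1=(\sum\Delta_i+\Upsilon-\langle\Upsilon\rangle)/Z$, they imply

$$\mathbb E\langle\psi(\hat f-1)\rangle\le\frac{1+\eta}{1-\eta}\,\mathbb E_0\Big\langle\psi\Big(\sum\Delta_i\Big)\Big\rangle+Cd\,\mathcal E .$$

Now $\sum\Delta_i=\Delta_0+\mathcal A(\min(f,\Lambda)-1)+\mathcal A(f-\Lambda)_+$, and $\psi(x+y)\le|x|^p+p\Lambda^{p-1}|y|$. The last expectation is thus at most

$$\alpha\mathcal E+C_0\Lambda^{p-1}\mathbb P_*(W>\Lambda)+CL^{-3}.$$

Choose $\eta$ with $\alpha(1+\eta)<1-\eta$. Stationarity gives, for large $P$,

$$\mathcal E\le C_0\Lambda^{p-1}\mathbb P_*(W>\Lambda)+CL^{-3}. \tag{15}$$

In particular $\mathcal E\le C/L$, since $\mathbb P_*(W>\Lambda)\le CG_0$.

### A.2 Strong evidence

Condition on $n$ and on $X\ne0$. Write $Y_i=g_i(X)$ and $W_i=f_i(X_i)$.

The quiescent state keeps $Z$ away from zero. To see this, define for $h\ge0$ on the states of child $i$

$$\Sigma(h)=P^{-1}\sum_bT_i(0,b)h(b),\qquad\omega(h)=P^{-1}\langle h^21_{b\ne0}\rangle .$$

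The patterns that recruit the child but not the parent carry a sample without replacement of the child's features, pattern 1 being excluded. Also $T_i(0,0)\ge(1-t_1)(1-\tau)P$. Hence, given $(n_i,f_i,X_i)$,

$$\mathbb E\,\Sigma(h)\ge(1-t_1)\langle h\rangle-\sqrt{\omega(h)},\qquad\operatorname{Var}\Sigma(h)\le\omega(h). \tag{16}$$

Call branch $i$ *degenerate* if $g_i(0)<(1-t_1)/4$. For a child, $g_i(0)\ge\Sigma(f_i)$. Chebyshev's inequality, (a) and the bound $W\le P$ give

$$\mathbb P_*(i\text{ degenerate})\le C\,\mathbb E\,\omega(f)\le C\,\mathbb E_*W/P\le CP^{-\gamma}/L . \tag{17}$$

Put $Y_i^*=P$ for a degenerate branch and $Y_i^*=Y_i$ otherwise. Call the branch *loud* if $Y_i^*>2$. Since $\hat W\le P$ and $Z\ge(1-\tau)\prod g_i(0)$,

$$\hat W\le C_k\prod_{i\text{ loud}}Y_i^* . \tag{18}$$

The cue can be degenerate only if $q>\frac12$. It has $Y_0>2$ with probability at most $2\varrho q$, and $Y_0\le 2+qP$ always. Together with (c), (13) and (17), this gives, uniformly in $(n,X)$,

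$$\mathbb P_*(i\text{ loud})\le Cd,\qquad\mathbb E_*[(Y_i^*)^\gamma;\ i\text{ loud}]\le\begin{cases}C/L,&i\ge1,\\ C/L^2,&i=0.\end{cases} \tag{19}$$

Call $\Phi$ a *test function of level* $t\ge t_*$ if it is Lipschitz, vanishes on $[0,t]$ and has $|\Phi'(y)|\le y^{\gamma-1}$. Let $B(\Phi)$ be the contribution to $\mathbb E_*\Phi(\hat W)$ of the event that exactly two branches are loud, both of them children.

**Lemma 3.** *Uniformly over test functions, $B(\Phi)=O(L^{-2})$ and*

$$\mathbb E_*\Phi(\hat W)=\mathbb E_*\Phi(Y_0)+s'\mathbb E_*\Phi(Y_1)+B(\Phi)+O(d/L+L^{-3}), \tag{20}$$

$$\mathbb E_*[\Phi(\hat W)\delta(\hat f)]=s'\mathbb E_*[\Phi(Y_1)\delta(g_1)]+O(d/L+L^{-2}), \tag{21}$$

$$\mathbb E_*\big[|\Phi(Y_1)-\Phi(W_1/N)|\ \big|\ n,X\big]\le C_0N\,t^{\gamma-1}\,\mathbb P_*(W>t). \tag{22}$$

*Proof.* Compare $\Phi(\hat W)$ with $\sum_i\Phi(Y_i)$, to which only loud branches contribute.

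*At least two loud branches.* By (18) and (19), the sum contributes $O(d/L)$, and $\Phi(\hat W)$ contributes $B(\Phi)+O(L^{-3})$. The same bounds show that $|\Phi(\hat W)|$ contributes $O(L^{-2})$.

*No loud branch.* Here $\hat W\le C_k$, and the density relative to $\mathbb P_0$ is at most $2^{k+1}$. For $\hat W>6$ one needs $Z<\frac12$ or $\prod Y_i>3$. The latter requires two of the $Y_i$ to exceed $1+1/(3k)$, because $2e^{1/3}<3$. By (13) and (14), the contribution is $O(d\,\mathcal E)=O(d/L)$.

*Only branch $i$ is loud.* Put $\Pi=\prod_{j\ne i}g_j$ and

$$\vartheta=\min\{1,\ |\Pi(X)-1|+\langle g_i|\Pi-1|\rangle\}.$$

Then $|Z-1|\le\langle g_i|\Pi-1|\rangle$ and $\langle|\hat f-g_i|\rangle\le2\vartheta$. Moreover,

$$|\Phi(\hat W)-\Phi(Y_i)|\le C_k(Y_i^*)^\gamma\vartheta .$$

For $\vartheta\le\frac14$ this follows from $\hat W=Y_i\Pi(X)/Z$, and otherwise from (18). Given $g_i$, the other branches have density $\Pi(X)$ relative to $\mathbb P_0$. The conditional mean of $\vartheta$ is therefore at most $3\max_a\mathbb E_0|\Pi(a)-1|\le C_kd$. With (19), this proves (20) and (21).

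For (22), write $Y_1=(V_1+\dots+V_N)/N$. Here the $V_j$ are the values of $f_1$ at the states of the patterns that share feature $X$, and $V_1=W_1$. The difference vanishes unless some $V_l>t$, so it is at most

$$t^{\gamma-1}N^{-1}\sum_{j\ge2}\sum_{l\ge1}V_j1_{V_l>t}.$$

By (a) and (b), each summand has mean at most $C_0\mathbb P_*(W>t)$. ∎

### A.3 Tail of the evidence

Let $\Phi_t(y)=(y^\gamma-t^\gamma)_+$. By (5),

$$\Phi_t(y)-c\,E\Phi_t(y/N)=c\,E\big[N^{-\gamma}(\Phi_t(y)-\Phi_{Nt}(y))\big]\ge C_0^{-1}t^\gamma1_{y>2t}.$$

Stationarity, (19), (20) and (22) then give, for all $t\ge t_*$,

$$t^\gamma\,\mathbb P_*(W>2t)\le C_0t^{\gamma-1}\mathbb P_*(W>t)+C(L^{-2}+d/L). \tag{23}$$

Take $t=\Lambda/2$. By the definition of $\psi$, one has $\mathbb P_*(W>\Lambda/2)\le C_0\Lambda^{1-p}\mathcal E$. Inserting (23) into (15) gives

$$\mathcal E\le C_0\Lambda^{-1}\mathcal E+C(L^{-2}+d/L).$$

Fix $\Lambda>2C_0$. Jensen's inequality gives $d\le C\mathcal E^{1/p}$. Since $p<2$, it follows that

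$$\mathcal E=O(L^{-2}),\qquad d=O(L^{-2/p})=o(1/L). \tag{24}$$

As $\mathbb P_*(W>t_*)\le C\mathcal E$, (23) now yields

$$\mathbb P_*(W>t)\le CL^{-2}t^{-\gamma}\quad(t\ge t_*),\qquad\text{and hence}\qquad\mathbb E\,\omega(f)\le CL^{-2}P^{-\gamma}. \tag{25}$$

## Appendix B: Proof of Proposition 2

By (25), the measure in (7) gives any interval $[x,y]$ a mass of at most $C(y-x+1/L)$. A subsequence therefore converges to $u\,dx$, with $u$ bounded. The second limit in (7) follows from (24), since $|\chi(y)-y^{1+\gamma}1_{y>t_*}|\le C\psi(y-1)$. Put $U=\int_0^1u$.

Extend $\varphi$ by zero to the left, and let $\Phi(y)=y^\gamma\varphi(L^{-1}\log y)$. This is a constant multiple of a test function whose level is a positive power of $P$. By (24), the error in (20) is $o(L^{-2})$. The three main terms of (20) are evaluated in turn.

**The cue.** From the form of $g_0$ and (5),

$$\mathbb E_*\Phi(Y_0)=L^{-2}\Big(\frac rc\,\varphi(\sigma)+o(1)\Big). \tag{26}$$

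**One loud child.** By (22), (5) and Taylor's formula,

$$s'\mathbb E_*\Phi(Y_1)=c\,\mathbb E_*\Phi(W/N)+o(L^{-2})=\mathbb E_*\Phi(W)-L^{-2}\Big(m_1\int_0^1\varphi'u+o(1)\Big), \tag{27}$$

where $N$ is independent of $W$.

**Two loud children.** It will be shown that

$$B(\Phi)=L^{-2}\Big(\frac{m_2}2\int_0^1\varphi\,(u*u)+o(1)\Big). \tag{28}$$

By (17), (19), (22), (24) and (25), the three variables

$$(Y_1^*)^\gamma1_{1\text{ loud}},\qquad\Phi_{t_*}(Y_1),\qquad(W_1/N)^\gamma1_{W_1>e^{\sqrt L}} \tag{29}$$

differ in conditional $L^1$ norm, given $(n,X)$, by at most $N\cdot o(1/L)$. If $U=0$, this and (18) prove (28).

Let then $U>0$. Say that a child is *tilted* if it is conditioned to be in the foreground and its law is reweighted by $W_i^\gamma1_{W_i>e^{\sqrt L}}$. Denote the corresponding expectation by $\mathbb E^\sharp$. The normalizing constant is $(U+o(1))/L$, and the law of $(n,X)$ is unchanged.

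For a tilted child, $x_i=L^{-1}\log W_i$ converges in law to the density $u/U$. By (b), $NY_i/W_i\to1$ in probability. By (25) and $W_i\le P$, one has $\mathbb E^\sharp\omega(f_i)\to0$. With probability tending to one, the child is thus loud and not degenerate.

The key point is that a tilted message is nearly flat apart from its peaks:

$$\mathbb E^\sharp\delta(f_i)\to0 . \tag{30}$$

To prove this, let $h_\pm=(f_i-1)_\pm$, so that $\langle h_\pm\rangle=\delta(f_i)/2$. The parts of $h_+$ and $h_-$ that are sent to the parent's quiescent state cancel each other, so

$$\delta(g_i)\le\delta(f_i)-2\min\{\Sigma(h_+),\Sigma(h_-)\}.$$

By (16), the conditional mean of $\delta(g_i)$ is at most $t_1\delta(f_i)+C\sqrt{\omega(f_i)+1/P}$. Now apply stationarity to $\Phi_{t_*}(W)\delta(f)$, and use (21), (29) and (5):

$$U\,\mathbb E^\sharp\delta(f_i)\le U\,\mathbb E^\sharp[cN^{-\gamma}\delta(g_i)]+o(1)\le U\,t_1\,\mathbb E^\sharp\delta(f_i)+o(1).$$

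Since $t_1<1$, (30) follows.

Consider a module with two tilted children, numbered 1 and 2, together with a Poisson($s'$) number of ordinary children and its cue. By (18), (29) and the Poisson law of the offspring,

$$B(\Phi)=\frac{c^2U^2}{2L^2}\,\mathbb E^\sharp\Big[N^{-2\gamma}\frac{\Phi(\hat W)}{(Y_1^*Y_2^*)^\gamma};\ \text{exactly 1 and 2 are loud}\Big]+o(L^{-2}),$$

and the integrand is bounded by $C_k$.

Given $(n,X)$, the branches are independent. For $a\ne X$, each has $\mathbb E^\sharp g_i(a)\le C$, by (b) and the form of $g_0$. Telescoping the product, and using (13), (30) and $\delta(g_i)\le\delta(f_i)$, gives for fixed $k$

$$\mathbb E^\sharp\sum_{a\ne X}\pi(a)\Big|\prod_ig_i(a)-1\Big|\le C_k\sum_i\mathbb E^\sharp\delta(g_i)\to0 .$$

Hence $Z=1+(N/P)\prod Y_i+o(1)$ in probability. The untilted branches have $Y_i\to1$ in probability, and they are loud with vanishing probability.

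If $x_1+x_2<1$ in the limit, it follows that $\hat W/(Y_1Y_2)\to1$, and the ratio in the integrand approaches $\varphi(x_1+x_2)$. If $x_1+x_2>1$, the ratio tends to zero, because $\hat W\le P$. The case of equality has limiting probability zero. Dominated convergence proves (28).

**Conclusion.** By Lemma 1,

$$\frac\epsilon{1-\epsilon}\,\mathbb E_*\Phi(W)=\mathbb E_*\Phi(\hat W)-\mathbb E_*\Phi(W).$$

Multiply by $L^2$, and insert (20) and (26)–(28). The right side converges, and $L\,\mathbb E_*\Phi(W)\to\int\varphi u$.

Pass to a subsequence on which $\epsilon$ is always zero or always positive. In the first case, (8) holds with $\kappa=0$. In the second, $\tau\int e^{-\ell x}u=A>0$, so some admitted $\varphi$ has $\int\varphi u>0$. Then $L\epsilon/(1-\epsilon)$ has a finite limit $\kappa$, and (8) holds again. ∎
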